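\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Per}{\mathrm{Per}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\jet}{jet}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{\bf Attractor Reconstruction via Principal Components:\\ An Embedding Theorem and the Limits of\\ Topological Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to extract topology from a time series is to form long delay vectors, project them on a few principal components, and compute persistent homology. Takens' theorem does not cover the projection, which depends on the observable. We prove an embedding theorem for this procedure and determine exactly how many components it needs. For a generic diffeomorphism of a $d$-manifold, any window length $m>2d$ and almost every observable, the leading $2d+1$ components give an embedding away from the points of period one and two. At these points a symmetry of the covariance matrix can force failure for an open set of observables, and then about $m/2$ components are necessary. Selecting components by parity restores the number $2d+1$. We then show that the projection does not denoise the topology of a mixing hyperbolic attractor. Keeping $l$ components shrinks white noise by the factor $\sqrt{l/m}$, but it shrinks the lifetime of the attractor's homology at least as much, up to a constant. For fixed $l$, all persistence landscapes tend to zero as the window grows.
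\end{abstract}

\noindent{\it Keywords:} delay embedding, principal component analysis, singular spectrum analysis, persistent homology, hyperbolic dynamics

\section{Introduction}

A scalar time series is often a partial view of a deterministic system. Takens' theorem \cite{Takens} says that a partial view is enough: if the states form a $d$-dimensional manifold, then $2d+1$ consecutive values of a generic observable embed it in Euclidean space. Measurements are noisy, however, and Broomhead and King \cite{BK} proposed to take a much longer window and retain only its leading principal components. Their construction underlies singular spectrum analysis \cite{VG} and modern Hankel matrix methods \cite{Brunton}.

The same construction is used in \textit{topological data analysis}. Kim, Kim and Rinaldo \cite{KKR} form delay vectors of length $m$, reduce them to dimension $l\ll m$ by principal component analysis (PCA), and use the landscapes and silhouettes of the resulting Rips filtration as features. The procedure rests on two expectations: that the projection preserves the topology of the attractor, and that it makes this topology easier to distinguish from noise. Their guarantees assume that the delay vectors lie in or near an $l$-dimensional linear subspace. This is natural for sums of a few sinusoids. For a signal with bounded spectral density, in contrast, $l$ components carry only a fraction $O(l/m)$ of the variance.

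In this paper we examine both expectations without any such assumption. The first is correct, apart from an obstruction that we identify exactly. The second fails for uniformly hyperbolic chaos.

\textbf{Related Work.}
The closest embedding result is the filtered delay embedding theorem of Sauer, Yorke and Casdagli \cite{SYC}; see also \cite{BHM}. It applies a \emph{fixed} matrix $B$ to the delay vectors, assumes conditions relating $B$ to the periodic orbits, and gives an embedding for almost every observable. The exceptional set depends on $B$. The theorem therefore says nothing when $B$ is computed from the observable, and it leaves open whether PCA satisfies the conditions at periodic orbits. Numerical warnings about principal components appear in \cite{MRJ,PD}. We are not aware of an earlier embedding theorem that accounts for the dependence on the observable.

It is classical that the simple eigenvectors of a symmetric Toeplitz matrix are even or odd \cite{CB,DG}, and the size of the extreme eigenvalues is also well understood \cite{Parter}. Persistent homology of sliding windows is analyzed for periodic and quasiperiodic signals in \cite{PH,GP}. Das and Giannakis \cite{DasG} show that kernel operators built from infinitely many delays annihilate the continuous spectrum. That is a statement about averages, with distances divided by $\sqrt m$. Our bounds concern the whole image of the attractor, without rescaling.

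\textbf{Contributions.}
(1) We list all self-intersections and singular points of the principal component map for almost every observable (Theorem~\ref{thm:embed}). (2) We find the exact number of leading components needed for an embedding (Theorem~\ref{thm:number}). (3) We show that for mixing hyperbolic systems the homology of the attractor dies by scale $O(\sqrt{l/m})$ after PCA, and that every bar of the diagram is short (Theorem~\ref{thm:collapse}). (4) We give a modified selection rule for which $2d+1$ components always suffice, and transfer the results to noisy samples.

\section{Topological Data Analysis}

This section fixes the topological notation. Homology is reduced and has coefficients in a fixed field.

\subsection{Rips complexes, diagrams, and landscapes}

For a compact metric space $Z$, the \emph{Rips complex} $R_Z(r)$ consists of the finite subsets of diameter less than $2r$. The spaces $\tilde H_k(R_Z(r))$, $r>0$, have a persistence diagram $Dgm_k(Z)$, whose points we call \emph{bars}. For compact subsets of a Euclidean space, the bottleneck and Hausdorff distances satisfy \cite[Theorem 5.2]{CSO}
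\begin{equation}\label{eq:stab}
d_B(Dgm_k(Z),Dgm_k(Z'))\le d_H(Z,Z').
\end{equation}
Landscapes and silhouettes \cite{Bubenik,KKR} are order statistics and weighted averages of tent functions, one for each bar. Both are bounded by half the length of the longest bar.

\subsection{Lifetime of a reconstruction}

Some bars of a reconstruction come from the attractor, and others from the way it is folded. The next quantity isolates the former.

\begin{definition}
Let $\Lambda$ be a compact metric space and $F:\Lambda\to\R^l$ a continuous map. For each $r>0$ and all small $\delta>0$, it induces a simplicial map $R_\Lambda(\delta)\to R_{F(\Lambda)}(r)$. The \emph{lifetime} $\varrho(F)$ is the infimum of those $r$ for which this map is zero on $\tilde H_*$ for some $\delta$.
\end{definition}

Thus $\varrho(F)$ is the scale at which the last class coming from $\Lambda$ dies. We say that $\Lambda$ has \emph{nontrivial homology} if its Vietoris homology $\varprojlim_{\delta\to0}\tilde H_*(R_\Lambda(\delta))$ is nonzero. This holds for disconnected sets, and for closed manifolds of positive dimension with coefficients in $\mathbb Z/2$.

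\section{State space reconstruction via PCA}\label{sec:embed}

\subsection{Principal components of delay vectors}

Let $M$ be a closed smooth manifold of dimension $d\ge1$, let $T:M\to M$ be a $C^2$ diffeomorphism, and let $\mu$ be an invariant Borel probability measure without atoms. For a flow observed with delay $\tau$, the map $T$ is the time-$\tau$ map. For $m\ge2$ and an observable $h\in\cH:=C^2(M)$, put
\[
\Phi_h(x)=\big(h(x),h(Tx),\dots,h(T^{m-1}x)\big)^\top,\qquad c_k(h)=\mathrm{Cov}_\mu(h,h\circ T^k).
\]
The covariance matrix $C(h)=(c_{|i-j|}(h))$ of $\Phi_h$ lies in the space $\cT\cong\R^m$ of symmetric Toeplitz matrices. Let $v_1,\dots,v_m$ be orthonormal eigenvectors, ordered by decreasing eigenvalue. For $I\subset\{1,\dots,m\}$ of size $l$, let $B$ be the matrix with rows $v_i^\top$, $i\in I$, and define
\[
\Psi_h=B\,\Phi_h:M\to\R^l .
\]
\emph{Ordinary PCA} is the choice $I=\{1,\dots,l\}$.

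Let $J$ reverse the order of the coordinates. A vector is \emph{even} if $Jv=v$ and \emph{odd} if $Jv=-v$. The even and odd subspaces have dimensions $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Since $J$ commutes with $\cT$, each $v_i$ is even or odd when the spectrum is simple. We write $n_+$ and $n_-$ for the numbers of even and odd rows of $B$.

\begin{definition}
A \emph{probe} is a sequence $(g_n)$ in $\cH$ with dense span and $\sum\|g_n\|<\infty$. Let $\xi_n$ be independent and uniform on $[-1,1]$. A subset of $\cH$ is \emph{negligible} if it lies in a Borel set $E$ such that $\mathbb P(h_0+\sum\xi_ng_n\in E)=0$ for every $h_0\in\cH$ and every probe. ``Almost every $h$'' means every $h$ outside a negligible set.
\end{definition}

Countable unions of negligible sets are negligible. The complement of a negligible set is dense, and is prevalent in the sense of \cite{HSY}.

As in Takens' theorem, we need a generic condition on short periodic orbits. Let $\Per$ be the set of points of least period at most $2m$. The \emph{multipliers} of a point $x$ of least period $p$ are the eigenvalues of $DT^p(x)$.
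\begin{itemize}
\item[(N)] At each point of $\Per$ the multipliers are distinct, and none is a root of unity.
\end{itemize}
For a fixed point $x$, let $q(x)$ be the number of pairs $\{z,1/z\}$ among its multipliers. Let $q(T)=\max_xq(x)$, with $q(T)=0$ if there are no fixed points. Generically $q(T)=0$, but such pairs are forced in symplectic dynamics.

\subsection{The embedding theorem}

Our first result lists every way in which $\Psi_h$ typically fails to be an embedding. It requires no bound on the discarded variance.

\begin{theorem}\label{thm:embed}
Assume {\rm(N)}, and let $\Lambda\subset M$ be compact with upper box dimension $d_\Lambda$. For almost every $h$, the spectrum of $C(h)$ is simple and the following hold for every $I$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $l>2d_\Lambda$, distinct points $x,y\in\Lambda$ satisfy $\Psi_h(x)=\Psi_h(y)$ exactly in the following cases:
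\begin{itemize}
\item $n_+=0$, and $x,y$ are fixed by $T$;
\item $n_+=0$, $m$ is odd, and $x,y$ are fixed by $T^2$;
\item $n_-=0$, $m$ is even, and $\{x,y\}$ is an orbit of period two.
\end{itemize}
\item If $l\ge2d$, then $D\Psi_h(x)$ fails to be injective exactly when $x$ is a fixed point with $\min(n_+,n_-)<q(x)$.
\end{enumerate}
\end{theorem}

One might hope that the leading eigenvectors always include both parities. In fact, for every system there is an open set of observables for which all odd eigenvectors precede all even ones, and another open set with the reverse order. This leads to an exact count.

\begin{theorem}\label{thm:number}
Assume {\rm(N)} and $m\ge2d+1$, and use ordinary PCA. Let $l^*$ be the largest of the numbers
\[
\begin{array}{ll}
2d+1,&\\
\lfloor m/2\rfloor+1,&\text{included if $T^2$ has at least two fixed points},\\
\lceil m/2\rceil+q(T),&\text{included if $q(T)\ge1$}.
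\end{array}
\]
If $l^*\le l\le m$, then $\Psi_h$ embeds $M$ for almost every $h$, and for an open dense set of $h$. If $1\le l<l^*$, there is a nonempty open set of $h$ for which $\Psi_h$ is not an embedding.
\end{theorem}

The proofs are in Appendix~\ref{app:embed}. Without orbits of period one or two, Takens' number $2d+1$ is thus correct for every window length. With two fixed points, no number of leading components depending only on $d$ is enough.

\section{Homological signal loss via PCA}\label{sec:collapse}

We now ask how long the homology of the attractor persists after the projection. The relevant feature of chaos is that the past of one orbit can be joined to the future of another at small cost.

\begin{definition}
Let $W\subset\R^m$ be compact. The \emph{splice} of $u,u'\in W$ at $s\in\{0,\dots,m\}$ is $(u_0,\dots,u_{s-1},u'_s,\dots,u'_{m-1})$. Let $\Gamma(W)$ be the largest $\ell^1$ distance from a splice to $W$, and let $\omega(W)$ be the $\ell^\infty$ diameter of $W$. Put $A(W)=\Gamma(W)+\omega(W)$.
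\end{definition}

For a matrix $B$, let $\kappa(B)$ be the largest Euclidean norm of a column. The first proposition applies to any linear reduction.

\begin{prop}\label{prop:linear}
Let $\Lambda$ be a compact metric space, $\Phi:\Lambda\to\R^m$ continuous, $W=\Phi(\Lambda)$, and $B$ any $l\times m$ matrix. Then
\begin{enumerate}[label=\rm(\alph*)]
\item $\varrho(B\Phi)\le A(W)\,\kappa(B)$;
\item every bar of $Dgm_k(BW)$ has length at most $2\lceil\log_2(k+2)\rceil\,l\,A(W)\,\kappa(B)$.
\end{enumerate}
\end{prop}

The second shows that PCA spreads its weight evenly over the window. The squared column norms sum to $l$, so its bound is optimal up to the constant.

\begin{prop}\label{prop:deloc}
Let $(c_k)_{k\ge0}$ be real and exponentially decaying, with $c_k\ne0$ for some $k\ge1$. There is a constant $K$ such that, for all $1\le l\le m$, any matrix $B$ whose rows are $l$ orthonormal leading eigenvectors of $(c_{|i-j|})_{0\le i,j<m}$ satisfies $\kappa(B)\le K\sqrt{l/m}$.
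\end{prop}

Together they give the main result of this section. Its hypotheses cover a mixing Axiom A attractor with its Sinai--Ruelle--Bowen measure. The condition on $h$ only excludes the case in which $C(h)$ is always a multiple of the identity.

\begin{theorem}\label{thm:collapse}
Let $\Lambda$ be a topologically mixing basic set of an Axiom A diffeomorphism $T$, and let $\mu$ be the equilibrium state of a H\"older potential on $\Lambda$. Let $h\in\cH$ satisfy $c_k(h)\neq0$ for some $k\ge1$, and use ordinary PCA. There is a constant $K$ such that, for all $1\le l\le m$ and $k\ge0$,
\begin{enumerate}[label=\rm(\roman*)]
\item $\varrho(\Psi_h|_\Lambda)\le K\sqrt{l/m}$;
\item every bar of $Dgm_k(\Psi_h(\Lambda))$ has length at most $K\log(k+2)\,l^{3/2}/\sqrt m$.
\end{enumerate}
If $T$ is instead the time-$\tau$ map of a smooth contact Anosov flow on a connected manifold $\Lambda=M$, and $\mu$ is the normalized contact volume, both bounds hold with $K\log m$ in place of $K$.

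In either case, suppose that $\Lambda$ has nontrivial homology and that the delay map of some length $m_0$ is injective on $\Lambda$. Then there is $\varrho_0>0$ such that, without PCA, $\varrho(\Phi_h|_\Lambda)\ge\varrho_0$ for all $m\ge m_0$.
\end{theorem}

The proofs are in Appendix~\ref{app:collapse}. To interpret (i), note that white noise of variance $\sigma^2$ has root mean square norm $\sigma\sqrt m$ before the projection and $\sigma\sqrt l$ after it. The ratios of lifetime to noise therefore satisfy
\[
\frac{\varrho(\Psi_h|_\Lambda)}{\sigma\sqrt l}\ \le\ \frac K{\varrho_0}\cdot\frac{\varrho(\Phi_h|_\Lambda)}{\sigma\sqrt m}.
\]
No choice of $l$ and $m$ improves this ratio by more than a constant. Moreover, keeping the lifetime bounded below requires a positive fraction of all $m$ components.

Part (ii) says that for fixed $l$ the whole diagram disappears in each degree. This is not because the cloud shrinks, since its first coordinate has variance at least $c_0(h)>0$. The proof shows that the cloud becomes nearly convex.

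\section{Methodology and Stability Analysis}\label{sec:sample}

\subsection{Algorithm}

Theorem~\ref{thm:embed} allows $I$ to depend on $h$, so the parity obstruction is easy to avoid.

\begin{algorithm}[ht]
\caption{Parity-balanced PCA}\label{alg}
\textbf{Input:} A series $y_0,\dots,y_{N-1}$, the dimension $d$, and a window $m\ge2d+1$
\begin{enumerate}
\item Form the $m\times m$ Toeplitz matrix $\hat C_N$ of sample autocovariances.
\item Let the rows of $\hat B_N$ be its $d+1$ leading even and $d$ leading odd unit eigenvectors.
\item Form the cloud $Z_N=\{\hat B_N(y_t,\dots,y_{t+m-1})^\top:0\le t\le N-m\}$.
\end{enumerate}
\textbf{Output:} The diagrams $Dgm_k(Z_N)$, or their landscapes and silhouettes
\end{algorithm}

\begin{cor}\label{cor:balanced}
Assume {\rm(N)} and $m\ge2d+1$. For almost every $h$, the $d+1$ leading even and $d$ leading odd components together embed $M$ in $\R^{2d+1}$.
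\end{cor}

This modification repairs the embedding. We do not claim that it lengthens the lifetime.

\subsection{Noisy samples}

White noise does not change the eigenvectors of the covariance matrix. Our results therefore describe the large sample behavior of the actual procedure.

\begin{prop}\label{prop:sample}
Let $\mu$ be ergodic with support $\Lambda$, and let $C(h)$ have simple spectrum. Let $y_t=h(T^tx_0)+\epsilon_t$, where $x_0\sim\mu$ and the $\epsilon_t$ are i.i.d., independent of $x_0$, with $|\epsilon_t|\le\sigma$. Form $\hat B_N$ and $Z_N$ from $\hat C_N$ by ordinary PCA or by Algorithm~\ref{alg}, and define $\Psi_h$ by the same rule. Almost surely, $\hat B_N\to B$ up to the signs of the rows, and
\[
\limsup_{N\to\infty}d_B\big(Dgm_k(Z_N),Dgm_k(\Psi_h(\Lambda))\big)\le\sigma\sqrt m .
\]
For ordinary PCA in the Axiom A setting of Theorem~\ref{thm:collapse}, every landscape or silhouette $\phi_N$ of $Dgm_k(Z_N)$ almost surely satisfies
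\[
\limsup_{N\to\infty}\|\phi_N\|_\infty\le K(1+\sigma)\log(k+2)\,l^{3/2}/\sqrt m ,
\]
with $K$ independent of $k,l,m$ and $\sigma$.
\end{prop}

The proofs are in Appendix~\ref{app:sample}.

\section{Examples}

\textbf{The cat map.}
Let $T=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ act on the two-dimensional torus with Lebesgue measure. Condition (N) holds, $q(T)=1$, and $T^2$ has five fixed points. For the window $m=25$ used in \cite{KKR}, Theorem~\ref{thm:number} gives $l^*=14$, while Algorithm~\ref{alg} uses five components. Now let $5\le l\le12$, and take a typical observable in the open set where the odd eigenvectors lead. By Theorem~\ref{thm:embed}, its reconstruction is a torus with five points identified. The first Betti number is $6$, so PCA has created four loops from noiseless data.

\textbf{A rotation of the same torus.}
Let $T$ be an ergodic translation, $h(x)=\cos2\pi x_1+\cos2\pi x_2$, and $l=4$. For large $m$ the delay vectors span a four-dimensional space of sinusoids, on which PCA is an isometry. The Gram matrix of the four sinusoids, divided by $m$, tends to half the identity. Hence $\|\Psi_h(x)-\Psi_h(y)\|$ is comparable to $\sqrt m\,\dist(x,y)$, and the lifetime has order $\sqrt m$. For the cat map on the same manifold and with the same $l$, Theorem~\ref{thm:collapse} gives $O(1/\sqrt m)$.

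\section{Conclusion}

Principal components of delay vectors satisfy an embedding theorem with Takens' dimension bound, provided that both parities are adequately represented. Whether they also denoise depends on the dynamics. They do so for sums of sinusoids, and they do not for mixing hyperbolic systems. Theorem~\ref{thm:collapse} does not cover nonuniformly or singular hyperbolic systems such as the H\'enon and Lorenz attractors. We also do not know the exact decay rate of the lifetime for fixed $l$.

\appendix
\section*{\centerline{APPENDIX}}

\section{Proofs of Section \ref{sec:embed}}\label{app:embed}

By (N), the fixed points of $T^p$ are isolated for $p\le2m$, so $\Per$ is finite. We use two constructions, both of which rely on $\mu$ having no atoms.

\emph{Cutoffs.} Given $g\in\cH$ and a finite set $S\subset M$, multiply $g$ by smooth $[0,1]$-valued functions that equal $1$ near $S$ and whose supports shrink to $S$. The resulting functions $g^{(n)}$ agree with $g$ near $S$ and tend to $0$ in $L^2(\mu)$. Since $C$ is a continuous quadratic map on $L^2(\mu)$,
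\begin{equation}\label{eq:cutoff}
DC(h)[g^{(n)}]\to0,\qquad C(h+g^{(n)})\to C(h).
\end{equation}
This lets us move a few delay vectors while hardly moving the principal axes.

\emph{Bumps.} Take a point of $\operatorname{supp}\mu\setminus\Per$ and a neighborhood $O$ such that $O,TO,\dots,T^{2m}O$ are disjoint. Let $\psi$ be smooth and supported in $O$, with $\|\psi\|_{L^2(\mu)}=1$. The functions $\psi_j=\psi\circ T^j$, $0\le j\le2m$, are orthonormal. Their common mean $\beta$ satisfies $\beta^2\le\mu(O)$, so it can be made arbitrarily small.

The first lemma is a form of the usual parametric transversality argument.

\begin{lemma}\label{lem:trans}
Let $U\subset\cH$ be open, $X$ a manifold, and $F:U\times X\to\R^n$ a $C^1$ map. Let $Y\subset X$ be $\sigma$-compact with zero $n$-dimensional Hausdorff measure. Then the set
\[
E=\{h\in U:\text{ for some }z\in Y,\ F(h,z)=0\text{ and }D_hF(h,z)\text{ is onto}\}
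\]
is negligible.
\end{lemma}

\begin{proof}
Fix $h_0$ and a probe. As its span is dense, $D_hF$ is onto if and only if it maps some $n$ probe vectors $g_i$, $i\in S$, to a basis. Thus $E$ is a countable union of the corresponding sets $E_S$. Each $E_S$ is the projection of an $F_\sigma$ set along a $\sigma$-compact factor, and hence is $F_\sigma$.

Condition on $\xi_i$ for $i\notin S$, and write the random observable as $h'+\sum_{i\in S}t_ig_i$. By the implicit function theorem, the pairs $(t,z)$ at which $F=0$ and $\partial_tF$ is invertible are covered by countably many graphs $t=\gamma(z)$ of locally defined $C^1$ maps. Each such map sends $Y$ to a Lebesgue null subset of $\R^n$. So $E_S$ has conditional probability zero, and Fubini's theorem finishes the proof.
\end{proof}

It follows that the zero set of a nonzero continuous polynomial $P$ on $\cH$ is negligible. Indeed, if $P$ is not constant, choose $g$ with $DP[g]\not\equiv0$. Then $\{P=0\}\subset\{DP[g]=0\}\cup\{P=0,\ DP\ne0\}$. The first set is negligible by induction on the degree, and the second by the lemma with $X$ a point.

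Let $\jet h\in\R^\nu$ list the values and differentials of $h$ at the points of $\Per$. The linear map $\jet$ is onto.

\begin{lemma}\label{lem:joint}
If $Y\subset\cT\times\R^\nu$ is closed and Lebesgue null, then $(C(h),\jet h)\notin Y$ for almost every $h$.
\end{lemma}

\begin{proof}
For $0\le j,k<m$,
\[
Dc_k(\psi)[\psi_j]=\mathbf 1_{\{j=k\}}+\mathbf 1_{\{j=k=0\}}-2\beta^2 .
\]
For small $\beta$ this matrix is invertible. Hence $h\mapsto\det(Dc_k(h)[\psi_j])$ is a nonzero polynomial, and $DC(h)$ is onto for almost every $h$.

The range of the derivative of $h\mapsto(C(h),\jet h)$ is finite-dimensional, hence closed. By \eqref{eq:cutoff} with $S=\Per$, it contains $\{0\}\times\R^\nu$. So this derivative is onto whenever $DC(h)$ is. Apply Lemma~\ref{lem:trans} to $F(h,z)=(C(h),\jet h)-z$.
\end{proof}

For $z\in\mathbb C\setminus\{0\}$, put $e(z)=(1,z,\dots,z^{m-1})^\top$, so that $Je(z)=z^{m-1}e(1/z)$. Transposes below do not involve complex conjugation.

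\begin{lemma}\label{lem:toeplitz}
Let $E$ be the even or the odd subspace. Let $w\in\mathbb C^m$ have a nonzero component of that parity. Let $z_1,\dots,z_s\in\mathbb C\setminus\{0\}$, with $s\le\dim E$, be such that none is a root of unity and the numbers $z_a+1/z_a$ are distinct. Then Lebesgue almost every $C\in\cT$ has simple spectrum and satisfies
\begin{enumerate}[label=\rm(\alph*)]
\item $v^\top w\ne0$ for every eigenvector $v\in E$;
\item $\det(u_i^\top e(z_a))_{i,a\le s}\ne0$ for any $s$ orthonormal eigenvectors $u_1,\dots,u_s\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first reduce each claim to one example. Write $C_E$ for the restriction of $C$ to $E$ in a fixed orthonormal basis, with eigenvalues $\lambda_i$, unit eigenvectors $u_i$ and characteristic polynomial $\chi$. Given vectors $w_1,\dots,w_s$, let the columns of $Q$ be their components in $E\otimes\mathbb C$, and set
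\[
P(C)=\prod_{|S|=s}\det\Big(Q^\top\sum_{i\in S}\adj(\lambda_i-C_E)\,Q\Big).
\]
This is a polynomial in the entries of $C$ and in the $\lambda_i$, symmetric in the latter. It is therefore a polynomial in $C$. For simple spectrum, $\adj(\lambda_i-C_E)=\chi'(\lambda_i)u_iu_i^\top$, so the factor indexed by $S$ equals
\[
\Big(\prod_{i\in S}\chi'(\lambda_i)\Big)\Big(\det(u_i^\top w_a)_{i\in S,\,a\le s}\Big)^2 .
\]
The discriminant of $C$ is also a polynomial. For each claim it thus suffices to find one matrix with simple spectrum that satisfies it.

Let $C_0\in\cT$ have ones next to the diagonal and zeros elsewhere. Its eigenvalues are $2\cos\theta_i$, where $\theta_i=i\pi/(m+1)$ and $1\le i\le m$, with eigenvectors $v_i=(\sin((j+1)\theta_i))_{0\le j<m}$. From $(z+z^{-1}-C_0)e(z)=(z^{-1},0,\dots,0,z^m)^\top$ we get
\[
v_i^\top e(z)=\frac{(z^{-1}\pm z^m)\sin\theta_i}{z+z^{-1}-2\cos\theta_i},
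\]
where the sign is the parity of $v_i$. Up to nonzero row and column factors, each matrix in (b) is therefore a Cauchy matrix with distinct nodes. It is invertible, which proves (b).

For (a), we may assume that $w$ is real, nonzero and in $E$. On a small ball about $C_0$, the unit eigenvectors in $E$ are analytic functions $v(C)$. It suffices to show that none of the finitely many functions $v(C)^\top w$ vanishes identically. Suppose that one does, and let $v=v(C_0)$ have eigenvalue $\lambda$. The derivative of $v(C)$ at $C_0$ in a direction $G\in\cT$ is $(\lambda-C_0)^+Gv$, where $+$ denotes the pseudoinverse. Hence $u^\top Gv=0$ for all $G\in\cT$, where $u=(\lambda-C_0)^+w\in E$. Since $w\perp v$, we have $u\ne0$.

Take $G=(\cos((j-k)t))_{j,k}=aa^\top+bb^\top$, where $a_j=\cos((j-\frac{m-1}2)t)$ is even and $b_j=\sin((j-\frac{m-1}2)t)$ is odd. As $u$ and $v$ have the same parity,
\[
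0=u^\top Gv=\pm\Big(\sum_ju_je^{i(j-\frac{m-1}2)t}\Big)\Big(\sum_jv_je^{i(j-\frac{m-1}2)t}\Big)\quad\text{for all }t .
\]
Both factors are nonzero analytic functions of $t$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:embed}]
There are finitely many sets $I$, so fix one. By Lemmas~\ref{lem:joint} and \ref{lem:toeplitz}, the spectrum is simple for almost every $h$. The set of such $h$ is covered by countably many open sets on which $B$ can be chosen as an analytic function of $C(h)$.

\emph{Step 1: away from $\Per$.} Let $x\notin\Per$. For $z=(x,y)$ with $y\ne x$, put $L_zg=\Phi_g(x)-\Phi_g(y)$. For a unit tangent vector $z=(x,u)$, put $L_zg=D\Phi_g(x)u$.

In both cases $L_z:\cH\to\R^m$ is onto. For a tangent vector, this holds because $x,\dots,T^{m-1}x$ are distinct and $DT^j(x)u\ne0$. For a pair, suppose first that $y\ne T^kx$ for all $|k|<m$. Then we can prescribe $g$ at the points $T^jx$ and make it vanish at the points $T^jy$, $0\le j<m$. Otherwise $y=T^kx$ with $0<|k|<m$. The equations $g(T^jx)-g(T^{j+k}x)=b_j$ then involve $m+|k|$ distinct points and form a triangular system, which is solvable.

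Put $F(h,z)=B(C(h))L_zh$. This map is $C^1$, and
\[
D_hF(h,z)[g]=BL_zg+\big(DB[DC(h)[g]]\big)L_zh .
\]
Replace $g$ by its cutoffs at the finitely many points that occur in $L_z$. The first term is unchanged, and the second tends to zero by \eqref{eq:cutoff}. So the range of $D_hF$ contains $B\R^m=\R^l$.

If $l>2d_\Lambda$, then $\Lambda\times\Lambda$ has zero $l$-dimensional measure. If $l\ge2d$, so does the unit tangent bundle, whose dimension is $2d-1$. Apply Lemma~\ref{lem:trans} to the $\sigma$-compact subsets on which $x\notin\Per$ and, for pairs, $y\ne x$. For almost every $h$, there is then no coincidence in (i) unless both points lie in $\Per$, and no singular point in (ii) outside $\Per$.

\emph{Step 2: reduction on $\Per$.} The remaining finitely many assertions depend only on $(C(h),\jet h)$. Let $Y\subset\cT\times\R^\nu$ be the set where the spectrum is not simple, or where there is a coincidence or singularity on $\Per$ that the theorem excludes. The numbers $n_\pm$ are locally constant where the spectrum is simple, so $Y$ is closed. By Lemma~\ref{lem:joint}, it suffices to show that $Y$ is null and that the listed failures always occur.

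For fixed $C$, each coincidence or singularity is defined by polynomial equations in the jet. By Fubini's theorem, it is enough to find, for almost every $C$ and each excluded failure, one jet that violates these equations. That jet may be complex.

\emph{Step 3: pairs in $\Per$.} Let $V\subset\mathbb C^m$ be the complex span of the range of $L_{(x,y)}$, where $x\ne y$. We must decide when $BV=0$.

Suppose that one of the points, say $x$, has period $p\ge3$, and let $\zeta=e^{2\pi i/p}$. Assign the value $\zeta^j$ to $T^jx$ and zero to the rest of $\Per$. The resulting vector is $(1-\zeta^k)e(\zeta)$ if $y=T^kx$, and $e(\zeta)$ if $y$ is on another orbit. So $e(\zeta)\in V$. Since $Je(\zeta)$ is not proportional to $e(\zeta)$, this vector has nonzero components of both parities. By Lemma~\ref{lem:toeplitz}(a), $BV\ne0$ for almost every $C$.

Now suppose that both periods are at most two. Then $V$ is spanned by $e(1)$ if both points are fixed, by $e(-1)$ if they form one orbit, and by both vectors otherwise. The vector $e(1)$ is even, and $e(-1)$ has parity $(-1)^{m-1}$. The matrix $B$ annihilates such a vector whenever it has no row of the same parity. By Lemma~\ref{lem:toeplitz}(a), for almost every $C$ it does so in no other case. This gives exactly the list in (i).

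\emph{Step 4: derivatives on $\Per$.} Let $x$ have least period $p$, with multipliers $\alpha_1,\dots,\alpha_d$ and complex eigenvectors $u_1,\dots,u_d$. Choose $z_a$ with $z_a^p=\alpha_a$. These numbers are distinct and are not roots of unity. If $p\ge2$, choose them so that $z_az_b\ne1$ for $a\ne b$, and set $q=0$. This is possible because each multiplier has at most one reciprocal partner and at least two $p$-th roots. If $p=1$, set $q=q(x)$.

The vectors $e(z_a)$ are independent; let $V$ be their span. Define a complex jet by
\[
dg(T^jx)\,DT^j(x)u_a=z_a^j,\qquad 0\le j<p,\quad 1\le a\le d .
\]
The same identity then holds for all $j\ge0$, so $D\Phi_g(x)u_a=e(z_a)$. This jet is nonsingular if $B$ is injective on $V$. Conversely, at a fixed point every $h$ satisfies $D\Phi_h(x)u_a=(dh(x)u_a)\,e(z_a)$. So every jet is singular there if $B$ is not injective on $V$.

Number the $z_a$ so that $z_1,\dots,z_q$ represent the reciprocal pairs and $z_{q+1},\dots,z_{d-q}$ are unpaired. For either sign $\varepsilon$, a basis of $V$ is
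\[
e(z_1),\dots,e(z_{d-q}),\qquad f_a=e(z_a)-\varepsilon Je(z_a)\quad(1\le a\le q).
\]
Rows of parity $\varepsilon$ annihilate the $f_a$, and rows $v^\top$ of parity $-\varepsilon$ satisfy $v^\top f_a=2v^\top e(z_a)$. If $n_{-\varepsilon}<q$ for some $\varepsilon$, then $B$ is not injective on the span of the $f_a$.

Otherwise, since $l\ge2d$, choose $\varepsilon$ with $n_\varepsilon\ge d$. Take $d-q$ rows of parity $\varepsilon$ and $q$ rows of parity $-\varepsilon$. In the above basis they form a block triangular matrix. By Lemma~\ref{lem:toeplitz}(b), its diagonal blocks are invertible for almost every $C$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:number}]
We always have $n_+\ge l-\lfloor m/2\rfloor$ and $n_-\ge l-\lceil m/2\rceil$. For $l\ge l^*$, these inequalities exclude every failure in Theorem~\ref{thm:embed} with $\Lambda=M$. So $\Psi_h$ is an injective immersion, and hence an embedding, for almost every $h$. Near an observable with simple spectrum, $\Psi_h$ depends continuously on $h$ in the $C^1$ topology. Embeddings form a $C^1$-open set, which gives the open dense statement.

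Next let $l\le2d$. Take $h_0$ with simple spectrum and PCA matrix $B_0$. Take $x\notin\Per$ and $y=T^mx$, so that $S=\{x,\dots,T^{2m-1}x\}$ has $2m$ points. By choosing the differentials of $g$ on $S$, we can make the $m\times2d$ matrix $[D\Phi_g(x),-D\Phi_g(y)]$ arbitrary. Choose $g$ vanishing on $S$ such that $B_0$ times this matrix has rank $l$. Put $h_n=h_0+(g-h_0)^{(n)}$, with cutoffs at $S$. Then $h_n=g$ near $S$ and $C(h_n)\to C(h_0)$. For large $n$, the map $(x',y')\mapsto\Psi_{h_n}(x')-\Psi_{h_n}(y')$ therefore vanishes at $(x,y)$ and is a submersion there. By the implicit function theorem, a double point persists for all $h$ near $h_n$.

For the other two thresholds we separate the even and odd spectra. Let
\[
G=\Big(\sum_{r=1}^m\cosh(r(j-k))\Big)_{j,k}=\sum_{r=1}^m\big(a_ra_r^\top-b_rb_r^\top\big)\in\cT,
\]
where $(a_r)_j=\cosh(r(j-\frac{m-1}2))$ is even and $(b_r)_j=\sinh(r(j-\frac{m-1}2))$ is odd. The vectors $a_r+b_r$ span $\R^m$ by the Vandermonde determinant. Hence the $a_r$ span the even subspace and the $b_r$ span the odd one. So $G$ is positive definite on even vectors and negative definite on odd vectors.

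Choose either sign, and let $c_0,\dots,c_{m-1}$ be the first row of $\gamma\,\mathrm{Id}\pm G$. For large $\gamma$, the trigonometric polynomial $\sum_{|k|<m}c_{|k|}e^{ikt}$ is positive. By the Fej\'er--Riesz theorem, there are real $\alpha_0,\dots,\alpha_{m-1}$ with $c_k=\sum_j\alpha_j\alpha_{j+k}$. The observable $h=\sum_j\alpha_j\psi_j$ satisfies
\[
c_k(h)=c_k-\beta^2\Big(\sum_j\alpha_j\Big)^2 .
\]
For small $\beta$, all even eigenvalues of $C(h)$ lie above all odd ones, or all lie below, according to the sign. These conditions are open, and simple spectrum is open and dense. We obtain nonempty open sets $U_+$ and $U_-$ with simple spectrum on which the even, respectively the odd, eigenvectors lead.

In Steps 3 and 4 above, the listed failures were shown to occur for every $h$ with simple spectrum, whatever the value of $l$. Suppose that $T^2$ has two fixed points and $l\le\lfloor m/2\rfloor$. If $m$ is odd or $T$ has two fixed points, injectivity fails on $U_-$. Otherwise $m$ is even and $T$ has an orbit of period two, so injectivity fails on $U_+$. Finally, if $q(T)\ge1$ and $l<\lceil m/2\rceil+q(T)$, then $n_-<q(T)$ on $U_+$, and $\Psi_h$ is not an immersion there.
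\end{proof}

\section{Proofs of Section \ref{sec:collapse}}\label{app:collapse}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Write $Z=BW$, and omit the arguments of $\Gamma,\omega,A,\kappa$. Note that $\|Bu\|\le\kappa\|u\|_1$ for all $u\in\R^m$.

(a) We contract $\Lambda$ by moving a splice across the window. Fix $x_*\in\Lambda$. For $x\in\Lambda$ and $0\le s\le m$, choose $w_s(x)\in W$ within $\ell^1$ distance $\Gamma$ of the splice of $\Phi(x_*),\Phi(x)$ at $s$. Take $w_0(x)=\Phi(x)$ and $w_m(x)=\Phi(x_*)$, and put $f_s=Bw_s$. No continuity is required of these maps.

Let $r>A\kappa$. Choose $\delta$ such that $\dist(x,y)<2\delta$ implies $\kappa\|\Phi(x)-\Phi(y)\|_1\le r-A\kappa$. Consecutive splices differ in one coordinate. So for such $x,y$ and $|s-s'|\le1$,
\[
\|f_s(x)-f_{s'}(y)\|\le\kappa(2\Gamma+\omega)+r-A\kappa<2r .
\]
Thus each $f_s$ is a simplicial map $R_\Lambda(\delta)\to R_Z(r)$, and $f_s,f_{s+1}$ are contiguous. Contiguous maps agree on homology. Since $f_0=B\Phi$ and $f_m$ is constant, (a) follows.

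(b) We first show that $Z$ is nearly convex. The Hobby--Rice theorem \cite{HR} states that, for any integrable $f:[0,m)\to\R^l$, there is a function $\chi$ with values $\pm1$ and at most $l$ jumps such that $\int\chi f=0$. Take $\chi$ right-continuous. Given $u,u'\in W$, apply the theorem to the function equal to $(u_j-u'_j)b_j$ on $[j,j+1)$, where $b_j$ is the $j$-th column of $B$.

Set $\bar u_j=u_j$ if $\chi(j)=1$, and $\bar u_j=u'_j$ otherwise. Since $\chi$ is constant on all but at most $l$ of the intervals $[j,j+1)$,
\[
\Big\|B\bar u-\frac{Bu+Bu'}2\Big\|=\frac12\Big\|\sum_j\chi(j)(u_j-u_j')b_j\Big\|\le l\omega\kappa .
\]
The vector $\bar u$ switches between $u$ and $u'$ at most $l$ times. Splicing at the switches from left to right gives a point of $W$ within $\ell^1$ distance $l\Gamma$ of $\bar u$. Hence the midpoint of any two points of $Z$ is within $\eta:=lA\kappa$ of $Z$.

It follows that $\rho=\dist(\cdot,Z)$ satisfies $\rho(\frac{p+p'}2)\le\frac12(\rho(p)+\rho(p'))+\eta$ for all $p,p'\in\R^l$. Let $\rho^*$ be the maximum of $\rho$ on a segment, and $\rho_e$ its larger endpoint value. A maximizer is the midpoint of an endpoint and another point of the segment. So $\rho^*\le\frac12(\rho_e+\rho^*)+\eta$, that is, $\rho^*\le\rho_e+2\eta$. By induction on $i$, the convex hull of any $2^i$ points of $Z$ lies within $2i\eta$ of $Z$. In particular, the convex hull of any $k+2$ points lies within $\eta':=2\lceil\log_2(k+2)\rceil\eta$ of $Z$.

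Now take a reduced $k$-cycle in $R_Z(r)$. Let $\Delta$ be the $(k+1)$-skeleton of the full simplex on its vertices, so that the cycle bounds in $\Delta$. Map $\Delta$ linearly into $\R^l$, and subdivide it until every simplex has an image of diameter less than $2r$. Send each vertex of the subdivision to a point of $Z$ nearest to its image. This defines a simplicial map $F$ from the subdivision to $R_Z(r+\eta')$.

For a simplex $S$ of $\Delta\cap R_Z(r)$, the points of $Z$ within $\eta'$ of the convex hull of $S$ have mutual distances less than $2(r+\eta')$. They span a contractible subcomplex of $R_Z(r+\eta')$, which increases with $S$ and contains both $S$ and $F(S)$. Two maps with a common contractible carrier are homotopic \cite[Lemma 10.1]{Bjorner}. So on $\Delta\cap R_Z(r)$ the inclusion is homotopic to $F$, which extends over $\Delta$. The cycle therefore bounds in $R_Z(r+\eta')$. As this holds for every $r>0$, no bar is longer than $\eta'$.
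\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:deloc}]
Constants $K$ below depend only on $(c_k)$. Since $\kappa(B)\le1$, we may assume that $\eta:=l/m\le1/2$.

The function $f(t)=\sum_{k\in\mathbb Z}c_{|k|}e^{ikt}$ is real analytic and nonconstant on the circle. So $w=\max f-f$ has finitely many zeros, all of even order. Let $2s\ge2$ be the largest order, attained at $t_0$. Then
\begin{equation}\label{eq:w}
K^{-1}\dist(t,w^{-1}(0))^{2s}\le w(t)\le K|1-e^{i(t-t_0)}|^{2s}.
\end{equation}
For $v\in\mathbb C^m$, put $\hat v(t)=\sum_jv_je^{-ijt}$. With normalized measure on the circle and $C=(c_{|i-j|})$, define
\[
Q(v)=\int w|\hat v|^2=(\max f)\|v\|^2-v^*Cv .
\]
The rows of $B$ belong to the $l$ smallest eigenvalues of $Q$.

We bound these eigenvalues with test vectors. Let $n=\lfloor m/l\rfloor\ge2$, and fix $\varphi\in C_c^\infty(0,1)$ equal to $1$ on $[\frac14,\frac34]$. For $\alpha\in\mathbb C^l$, let
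\[
a_j=\sum_{b=0}^{l-1}\alpha_b\,\varphi(j/n-b),\qquad v_j=e^{ijt_0}a_j .
\]
These sequences are supported in $\{0,\dots,m-1\}$, and $\|v\|^2\ge\frac n3\|\alpha\|^2$. The $s$-th finite difference of one bump is at most $n^{-s}\|\varphi^{(s)}\|_\infty$ and is supported on at most $n+s$ integers. Each integer lies in at most $s+1$ of these supports. Writing $\nabla$ for the difference operator, \eqref{eq:w} and Parseval's identity give
\[
Q(v)\le K\|\nabla^sa\|^2\le Kn^{1-2s}\|\alpha\|^2\le K\eta^{2s}\|v\|^2 .
\]
The test vectors form an $l$-dimensional space. By the min-max principle, $Q(v)\le K\eta^{2s}$ for every unit vector $v$ in the row space of $B$.

For such $v$, the Cauchy--Schwarz inequality and the lower bound in \eqref{eq:w} give
\[
|v_j|^2\le\Big(\int|\hat v|\Big)^2\le\int(w+\eta^{2s})|\hat v|^2\cdot\int\frac1{w+\eta^{2s}}\le K\eta^{2s}\eta^{1-2s}=K\eta .
\]
The norm of the $j$-th column of $B$ is the maximum of $|v_j|$ over these unit vectors, which proves the claim.
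\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
Put $W=\Phi_h(\Lambda)$, so that $\omega(W)\le2\|h\|_\infty$. By Propositions~\ref{prop:linear} and \ref{prop:deloc}, the upper bounds follow once we know that $c_k(h)$ decays exponentially and that $\Gamma(W)$ is $O(1)$, respectively $O(\log m)$.

\emph{Basic sets.} We use two results of \cite{Bowen}. First, H\"older functions have exponentially decaying correlations under $\mu$. Second, there are a mixing subshift of finite type $(\Sigma,S)$ and a H\"older surjection $\pi:\Sigma\to\Lambda$ with $\pi S=T\pi$. Thus, for some $\theta<1$, we have $|h(\pi a)-h(\pi b)|\le K\theta^n$ whenever $a_j=b_j$ for $|j|<n$.

By mixing, there is $n_0$ such that for all $a,b\in\Sigma$ and all $s$, some $c\in\Sigma$ agrees with $a$ at positions $j<s$ and with $b$ at positions $j\ge s+n_0$. The $j$-th coordinate of $\Phi_h(\pi c)$ differs from that of the splice of $\Phi_h(\pi a),\Phi_h(\pi b)$ at $s$ by at most $K\theta^{|j-s|-n_0}$. Summing over $j$ bounds $\Gamma(W)$ independently of $m$.

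\emph{Contact Anosov flows.} By \cite{Liverani}, there is $\theta<1$ such that
\[
|\mathrm{Cov}_\mu(f,g\circ T^n)|\le K\theta^n\|f\|_{C^1}\|g\|_{C^1}.
\]
This gives the decay of $c_k(h)$. Apply it also to nonnegative bumps supported in balls of small radius $\delta$, with $C^1$ norm $O(1/\delta)$ and integral at least $\delta^d/K$. We obtain $n=O(\log(1/\delta))$ such that the image under $T^n$ of any $\delta$-ball meets every $\delta$-ball.

We also use the local product structure of an Anosov flow. If $\dist(a,b)$ is small, the local weak unstable manifold of $a$ meets the local strong stable manifold of $b$ in a point $[a,b]$. Its orbit stays within $K\dist(a,b)$ of the orbit of $a$ at all times $\le0$, and of the orbit of $b$ at all times $\ge0$.

Given $x,y\in M$ and $s$, choose $w$ within $\delta$ of $T^sx$ such that $T^nw$ is within $\delta$ of $T^{s+n}y$. Put
\[
z=T^{-s-n}\big[\,T^n[T^sx,w],\ T^{s+n}y\,\big].
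\]
Then $T^jz$ is within $O(\delta)$ of $T^jx$ for $j\le s$, and within $O(\delta)$ of $T^jy$ for $j\ge s+n$. Since $h$ is Lipschitz, $\Gamma(W)=O(m\delta+n)$. Taking $\delta$ to be a small multiple of $1/m$ gives $\Gamma(W)=O(\log m)$.

\emph{The lower bound.} Take a nonzero element of $\varprojlim\tilde H_*(R_\Lambda(\delta))$, and a scale $\delta_0$ at which its component is nonzero. Every inclusion $R_\Lambda(\delta)\subset R_\Lambda(\delta_0)$ is then nonzero on homology. By injectivity and compactness, there is $\varrho_0>0$ such that, for $m=m_0$,
\[
\|\Phi_h(x)-\Phi_h(y)\|<2\varrho_0\quad\Longrightarrow\quad\dist(x,y)<2\delta_0\qquad(x,y\in\Lambda).
\]
Distances between delay vectors do not decrease with $m$, so this holds for all $m\ge m_0$. For $r\le\varrho_0$ and small $\delta$, the inclusion therefore factors as
\[
R_\Lambda(\delta)\xrightarrow{\ \Phi_h\ }R_W(r)\xrightarrow{\ \Phi_h^{-1}\ }R_\Lambda(\delta_0).
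\]
The first map cannot vanish on homology, so $\varrho(\Phi_h|_\Lambda)\ge\varrho_0$.
\end{proof}

\section{Proofs of Section \ref{sec:sample}}\label{app:sample}

\begin{proof}[Proof of Corollary \ref{cor:balanced}]
There are enough eigenvectors of each parity because $m\ge2d+1$. We have $l=2d+1$ and $\min(n_+,n_-)=d\ge\max(1,q(T))$. So none of the failures in Theorem~\ref{thm:embed}, applied with $\Lambda=M$, can occur.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
The product of an ergodic system and a Bernoulli shift is ergodic, so $(y_t)$ is stationary and ergodic. Hence $\hat C_N\to C(h)+\mathrm{Var}(\epsilon_0)\,\mathrm{Id}$ almost surely. The limit has simple spectrum and the same ordered eigenvectors as $C(h)$. After choosing signs, $\hat B_N\to B$.

Let $S\subset[-\sigma,\sigma]$ be the support of the noise. The law of a window has compact support $W'=\Phi_h(\Lambda)+S^m$. By the ergodic theorem, the observed windows almost surely form a dense subset of $W'$. Thus $d_H(Z_N,BW')\to0$. Since $d_H(BW',\Psi_h(\Lambda))\le\sigma\sqrt m$, the first bound follows from \eqref{eq:stab}.

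The set $S^m$ is closed under splicing, so $A(W')\le A(\Phi_h(\Lambda))+2\sigma$. In the Axiom A setting, $A(\Phi_h(\Lambda))$ is bounded independently of $m$. Apply Proposition~\ref{prop:linear}(b) to the inclusion of $W'$ in $\R^m$, together with Proposition~\ref{prop:deloc}. Every bar of $Dgm_k(BW')$ then has length at most $K(1+\sigma)\log(k+2)\,l^{3/2}/\sqrt m$. By \eqref{eq:stab}, the longest bar of $Dgm_k(Z_N)$ exceeds this by $o(1)$ at most. Landscapes and silhouettes are bounded by half of that length, which gives the second bound.
\end{proof}

\end{document}
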